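\documentclass[10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{algorithm}{Algorithm}[section]
\numberwithin{equation}{section}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}

\title{Kalman smoothing in any elimination order: uniformly conditioned pivots in matched scattering variables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Mayne's (M) smoother is a backward elimination on a block tridiagonal matrix $A$. Aravkin, Bell, Burke and Pillonetto showed that the condition numbers of its pivots are controlled by a bound $\alpha$ on the model matrices, whatever the horizon $N$ and the condition number $\kappa(A)$. We show that a change of variables extends this guarantee to every elimination order and removes $\alpha$ from it.\\
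First, in the original variables and for state dimension at least two, we determine the worst case of each pivot in each order. M is the unique best order, and on one fixed model every elimination in $h$ parallel rounds has a pivot of condition number at least $N/h$.\\
Second, we rewrite any positive definite block tridiagonal system in scattering variables, scaled by the diagonal blocks of $A^{-1}$ (the posterior covariances). In every order, all pivots of the new system have condition number at most $(3+\sqrt5)/2$, and the whole system has condition number $O(N)$. Both bounds are sharp, and covariances known within a constant factor give the same bounds up to constants.\\
Third, if the transformed data are supplied accurately, rounding errors in the elimination, measured in posterior standard deviations, obey a bound free of $\kappa(A)$.\\
Finally, given a bound $\bar\kappa\ge\kappa(A)$, we construct a smoother that needs no prior covariances and keeps a guarantee of the M type in exact arithmetic. For fixed $\alpha$ it uses $O(N)$ block operations in depth $O(\log N+\log\bar\kappa)$. We give a matching worst-case lower bound for linear schemes with bounded coefficients.
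\end{abstract}

\section{Introduction}

A fixed-interval Kalman smoother solves a block tridiagonal system, and the choice of smoother is largely a choice of the order in which the states are eliminated. On parallel hardware one wants an order with few rounds. For numerical reasons one wants well-conditioned pivots. This paper studies when the two can be had together.

We use the model
\begin{equation}\label{model}
\begin{aligned}
x_1&=x_0+w_1,\\
x_k&=G_kx_{k-1}+w_k, && 2\le k\le N,\\
z_k&=H_kx_k+v_k, && 1\le k\le N,
\end{aligned}
\end{equation}
with states $x_k\in\mathbb R^n$ and given $x_0$. The noises $w_k,v_k$ are independent centered Gaussian vectors with covariances $Q_k,R_k\succ0$. Put $U_k=H_k^\top R_k^{-1}H_k$. We write $|\cdot|$ for Euclidean and operator norms, and $\kappa$ for the spectral condition number. The model is \emph{$\alpha$-bounded} if
\[
|Q_k|,\ |Q_k^{-1}|,\ |U_k|,\ |G_k|\le\alpha\quad\text{for all }k .
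\]

\paragraph{Smoothing algorithms and their guarantees}
Aravkin, Bell, Burke and Pillonetto \cite{ABBP} identified the Rauch-Tung-Striebel (RTS) smoother \cite{RTS} with forward elimination and Mayne's Algorithm A \cite{Mayne}, called M, with backward elimination; see also \cite{ABBP2}. For RTS, the two-filter smoother \cite{Mayne,FP} and a two-processor hybrid, they bound the condition numbers of the pivots by that of the full system. Their strongest result \cite[Theorem 5.3]{ABBP} concerns M alone. For $\alpha$-bounded models it gives the bound $\alpha^2+\alpha^6$, which does not involve the full system. They also point out that this says nothing about the accuracy of the solution.

Later work has produced a square-root backward-forward smoother \cite{Tronarp} and solvers of depth $O(\log N)$, based on prefix scans \cite{SGF}, odd-even QR factorization \cite{GT} and parallel Cholesky factorization \cite{SKJ}. We know of no pivot bound of the M type for these parallel methods. Theorem~\ref{thm:tradeoff} shows that none is possible for the last two, whose triangular factors come from elimination in the original variables.

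\paragraph{Contributions and related ideas}
Our main result is Theorem~\ref{thm:main}. It replaces one order by all orders, the constant $\alpha^2+\alpha^6$ by $(3+\sqrt5)/2$, and $\alpha$-bounded models by arbitrary positive definite block tridiagonal systems. It also bounds the condition number of the whole system. The price is that we eliminate in a transformed system, whose definition uses the posterior covariances up to a constant factor. Section~\ref{sec:parallel} computes such a scaling from the model without inverting any ill-conditioned matrix.

The transformation is classical. Scattering variables appear in estimation theory \cite{LKF}, in wave digital filters, where ports are matched \cite{Fettweis}, in Robin-type domain decomposition \cite{Lions,Claeys}, and in direct solvers for the Helmholtz equation \cite{GBM}. The closest analogue of our pivot bound is the frequency-dependent bound on the Helmholtz merge operator in \cite{BCM}. Scaling states by their covariances is standard in filter design \cite{MR}. What we add is that a matched scaling survives elimination and gives sharp constants for all orders at once. Section~\ref{sec:parallel} combines three more known devices: prefix networks \cite{LF}, continuation in a diagonal shift \cite{Pan}, and partitioning of the horizon \cite{Wright}.

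\paragraph{Outline of the paper}
Section~\ref{sec:chains} writes the smoothing system as a chain of quadratic forms. Section~\ref{sec:orders} characterizes elimination orders in the original variables. Section~\ref{sec:sbt} presents the scattering algorithm, the main theorem and the rounding error bound, and Section~\ref{sec:example} works through an example. Section~\ref{sec:parallel} gives the parallel smoother and the lower bound on depth.

\section{Kalman smoothing and chains of quadratic forms}\label{sec:chains}

For a symmetric matrix $E$, let $E[v]=v^\top Ev$, and let $E[y,x]$ be its value on the stacked vector $(y,x)$. A \emph{chain} on the nodes $1,\dots,N$ consists of positive semidefinite \emph{links} $E_1,\dots,E_{N+1}$ such that
\begin{equation}\label{chain}
A[x]=E_1[x_1]+\sum_{k=2}^NE_k[x_{k-1},x_k]+E_{N+1}[x_N]
\end{equation}
is positive definite. Every positive definite block tridiagonal matrix has this form, since the block columns of its Cholesky factor supply links.

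The smoothed estimate for \eqref{model} solves $Ax=r$, where
\begin{equation}\label{links}
\begin{gathered}
E_1=Q_1^{-1},\qquad E_{N+1}=U_N,\\
E_k[y,x]=Q_k^{-1}[x-G_ky]+U_{k-1}[y].
\end{gathered}
\end{equation}
Here $r_k=H_k^\top R_k^{-1}z_k$, with $Q_1^{-1}x_0$ added when $k=1$.

Let $C_k$ be the $k$th diagonal block of $A^{-1}$. In the Kalman case it is the posterior covariance of $x_k$. Define $L_1=E_1$, $P_N=E_{N+1}$ and
\begin{equation}\label{LP}
\begin{aligned}
L_k[x]&=\min_y\ \big(L_{k-1}[y]+E_k[y,x]\big),\\
P_{k-1}[y]&=\min_x\ \big(E_k[y,x]+P_k[x]\big).
\end{aligned}
\end{equation}
Minimizing \eqref{chain} over all states but $x_k$ gives the two-filter formula
\begin{equation}\label{twofilter}
C_k^{-1}=L_k+P_k .
\end{equation}

Eliminating node $k$ \emph{merges} its two links into
\[
E'[y,y']=\min_x\ \big(E_k[y,x]+E_{k+1}[x,y']\big),
\]
with one argument omitted at an end of the chain. The matrix of the new chain is the Schur complement. Its inverse is a principal submatrix of $A^{-1}$, so \emph{the surviving nodes keep their matrices $C_j$}.

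The \emph{pivot} of a node is its diagonal block at the moment it is eliminated. A \emph{schedule} eliminates the nodes in rounds, and no two nodes of a round may be neighbors among the current survivors. RTS and M take $N$ rounds. The odd-even schedule takes $O(\log N)$.

\section{Characterizing elimination orders}\label{sec:orders}

For $\alpha\ge1$ define
\[
\sigma_\ell(\alpha)=\sum_{s=0}^{\ell-1}\alpha^{2s},\qquad
\psi(p)=1+\frac{\alpha^2p}{1+p},
\]
with $\psi(\infty)=1+\alpha^2$. Let $\psi^m$ be the $m$th iterate of $\psi$.

\begin{theorem}\label{thm:worst}
Consider an $\alpha$-bounded model and any elimination order for $A$. When node $k$ is eliminated, let $i$ be the nearest survivor on its left, with $i=0$ if there is none. Put $p=\psi^{j-k}(\infty)$ if $j$ is the nearest survivor on its right, and $p=\psi^{N+1-k}(0)$ if there is none. Then the pivot $d$ of node $k$ satisfies
\[
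\frac{1}{\alpha\,\sigma_{k-i}(\alpha)}\,I\preceq d\preceq\alpha(1+p)\,I .
\]
For $n\ge2$, the largest value of $\kappa(d)$ over all $\alpha$-bounded models is exactly $\alpha^2(1+p)\,\sigma_{k-i}(\alpha)$.
\end{theorem}

\begin{IEEEproof}
The value $d[x_k]$ is the minimum of \eqref{chain} over the eliminated states, with the other survivors set to zero. Write $d=L+P$, where $L$ comes from the links to the left of $k$ and $P$ from those to the right.

Dropping the terms $U_m$ shows that $L$ dominates the inverse of the prior covariance of $x_k$ given $x_i$. That covariance is at most $\alpha\sigma_{k-i}(\alpha)I$, which proves the lower bound.

Setting the states left of $k$ to zero gives $L\preceq Q_k^{-1}\preceq\alpha I$. If $P_m\preceq\alpha p'I$, one step of the second recursion in \eqref{LP} gives
\[
\begin{aligned}
P_{m-1}[y]&\le\alpha|y|^2+\alpha\min_x\big(|x-G_my|^2+p'|x|^2\big)\\
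&\le\alpha\psi(p')|y|^2 .
\end{aligned}
\]
The constraint $x_j=0$ starts this recursion at $p'=\infty$. With no survivor on the right, it starts from $U_N\preceq\alpha\psi(0)I$. In both cases $P\preceq\alpha pI$.

The lower bound is attained by the scalar model with $Q_m=\alpha$, $U_m=0$, $G_m=\alpha$ for $m\le k$ and $G_m=0$ for $m>k$. The upper bound is attained by $Q_m=1/\alpha$, $U_m=\alpha$, $G_m=0$ for $m\le k$ and $G_m=\alpha$ for $m>k$. A direct sum of copies of these models attains both.
\end{IEEEproof}

\begin{corollary}\label{cor:M}
For $n\ge2$, the supremum of the pivot condition numbers of M, over all $N$ and all $\alpha$-bounded models, is
\[
\kappa_M=\alpha^2+\tfrac12\alpha^2\big(\alpha^2+\sqrt{\alpha^4+4}\big)\le1+\alpha^2+\alpha^4 .
\]
Every other order has a worst case larger than $\kappa_M$.
\end{corollary}

\begin{IEEEproof}
The map $\psi$ is strictly increasing, and its only positive fixed point is $p_*=(\alpha^2+\sqrt{\alpha^4+4})/2$. Hence $\psi^m(0)$ increases to $p_*$, while $\psi^m(\infty)>p_*$. In M we always have $k-i=1$ and no survivor on the right, so the supremum is $\alpha^2(1+p_*)$. Any other order eliminates some node while a later one survives.
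\end{IEEEproof}

The corollary lowers the order of the bound in \cite{ABBP} from $\alpha^6$ to $\alpha^4$. It also corrects that bound near $\alpha=1$, where the term $Q_k^{-1}$, left out of the norm estimate in \cite{ABBP}, matters. For $\alpha=1$ and $N=2$ the worst case is $5/2$ rather than $2$.

The next result shows that parallel orders fail on a single model, so adapting the order to the data does not help.

\begin{theorem}\label{thm:tradeoff}
Let $n=2$, $Q_k=I$, $U_k=0$ and $G_k=\diag(\gamma,0)$, where $\gamma\ge1$.
\begin{enumerate}
\item Every schedule for $A$ with $h$ rounds has a pivot of condition number at least $\sigma_{\lceil N/h\rceil}(\gamma)\ge N/h$.
\item For every invertible block diagonal $T$, some order for $T^\top AT$ has a pivot of condition number at least $\sigma_N(\gamma)^{1/2}$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
Put $k_0=0$. If $k_m<N$, consider the last round that eliminates a node larger than $k_m$. The nodes larger than $k_m$ that reach this round are consecutive survivors and are all eliminated in it. So there is only one, which we call $k_{m+1}$. All nodes beyond $k_{m+1}$ were eliminated in earlier rounds.

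By induction, the rounds of $k_1,k_2,\dots$ strictly decrease, and $k_m$ is the left neighbor of $k_{m+1}$ when the latter is eliminated. The sequence reaches $N$ in at most $h$ steps, so some gap $\ell=k_{m+1}-k_m$ is at least $\lceil N/h\rceil$. The pivot of $k_{m+1}$ is $\diag(1/\sigma_\ell(\gamma),1)$.

For the second claim, the pivot of node $N$ is $T_N^\top T_N$ if it is eliminated first, and $T_N^\top\diag(1/\sigma_N(\gamma),1)T_N$ if it is eliminated last. The generalized eigenvalues of this pair have ratio $\sigma_N(\gamma)$. The product of the two condition numbers is at least that ratio.
\end{IEEEproof}

For $\gamma=1$ we have $\kappa(A)=O(N^2)$, yet bounded pivot condition numbers require $\Omega(N)$ rounds. By the second claim, rescaling the states cannot make all orders safe either.

\section{Scattering Block Tridiagonal (SBT) Algorithm}\label{sec:sbt}

Take any chain and any invertible matrices $T_k\in\mathbb R^{n\times n}$, and put $T=\diag(T_k)$. Let $D_k$ be the link $E_k$ after the substitution $x_j=T_jy_j$, and let $\tilde A=T^\top AT$.

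Give each node two copies of $\mathbb R^n$, a left port ($-$) and a right port ($+$). Link $k$ acts on the right port of node $k-1$ and the left port of node $k$. Each port belongs to exactly one link, so $D=\diag(D_1,\dots,D_{N+1})$ acts on $\mathbb R^{2nN}$. Let $J\in\mathbb R^{2nN\times nN}$ copy each $y_k$ to both of its ports. Then $J^\top J=2I$ and $J^\top DJ=\tilde A$. Define
\begin{equation}\label{W}
K=(I+D)^{-1},\qquad W=JJ^\top-2K .
\end{equation}
The matrix $K=\diag(K_k)$ is formed one link at a time. Grouped by nodes, $W$ is symmetric and block tridiagonal with blocks of order $2n$.

The blocks $2K_k-I$ are the scattering matrices of the links. Since $0\preceq JJ^\top\preceq2I$ and $0\prec K\preceq I$, we have $|2K-I|\le1$ and
\begin{equation}\label{norms}
|W|\le2,\qquad |W_{ik}|\le1\quad(i\ne k).
\end{equation}

\begin{algorithm}[Scattering Block Tridiagonal (SBT)]\label{alg:sbt}
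Given a chain, a scaling $T$, a schedule and a vector $r$, the following steps return $x=A^{-1}r$.
\end{algorithm}
\begin{enumerate}
\item \texttt{Form} the blocks $K_k$ and $\tilde r_k=T_k^\top r_k$.
\item \texttt{Solve} $Wa=J\tilde r$ by block elimination with the given schedule, followed by back substitution.
\item \texttt{Set} $y=\tfrac12(J^\top a-\tilde r)$ and $x_k=T_ky_k$.
\end{enumerate}

We first prove that the algorithm is correct and identify its intermediate systems.

\begin{theorem}\label{thm:equiv}
The matrix $W$ is invertible, and
\begin{equation}\label{identity}
J^\top W^{-1}J=2\tilde A^{-1}+I .
\end{equation}
In particular, step 3 gives $y=\tilde A^{-1}\tilde r$ and $Ax=r$.
\end{theorem}

\begin{IEEEproof}
We have $J^\top(I+D)J=2I+\tilde A$. If $Wa=0$, then $2a=(I+D)Jv$ with $v=J^\top a$. Multiplying by $J^\top$ gives $\tilde Av=0$, so $v=0$ and $a=0$. Next,
\[
W(I+D)J=J(2I+\tilde A)-2J=J\tilde A .
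\]
Thus $W^{-1}J=(I+D)J\tilde A^{-1}$, and \eqref{identity} follows.
\end{IEEEproof}

For $X,Y\succeq0$ write
\[
\Delta(X,Y)=\begin{bmatrix}I-2(I+X)^{-1}&I\\ I&I-2(I+Y)^{-1}\end{bmatrix}.
\]
This is the matrix \eqref{W} of a single node with links $X$ and $Y$. It is increasing in $X$ and $Y$ for the order $\preceq$. By the formula for a diagonal block of an inverse, $W_{kk}=\Delta(L',P')$, where
\begin{equation}\label{primes}
\begin{aligned}
L'[x]&=\min_y\ \big(|y|^2+D_k[y,x]\big),\\
P'[x]&=\min_y\ \big(D_{k+1}[x,y]+|y|^2\big).
\end{aligned}
\end{equation}
At the ends, $L'=D_1$ for $k=1$ and $P'=D_{N+1}$ for $k=N$.

\begin{lemma}\label{lem:merge}
Each block $W_{kk}$ is invertible. If $N\ge2$, its Schur complement in $W$ is the matrix \eqref{W} of the chain with node $k$ eliminated, formed with the same $T_j$.
\end{lemma}

\begin{IEEEproof}
If $L'[x]+P'[x]=0$, both minimizers in \eqref{primes} vanish. Then $\tilde A_{kk}[x]=0$, so $x=0$. Hence $L'+P'\succ0$, and Theorem~\ref{thm:equiv} for one node shows that $W_{kk}$ is invertible.

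Let bars denote the objects of the reduced chain, and vectors with node $k$ deleted. Given $\bar a$, extend it to $a$ so that $(Wa)_k=0$. The Schur complement maps $\bar a$ to $\overline{Wa}$.

Put $v=Ka$, so that $Dv=a-v$. The equation $(Wa)_k=0$ reads $a_k^-+a_k^+=2v_k^-=2v_k^+$. Therefore
\[
v_k^-=v_k^+,\qquad (Dv)_k^-+(Dv)_k^+=0 .
\]
This says that the common value $v_k^\pm$ minimizes $D_k[v_{k-1}^+,\cdot]+D_{k+1}[\cdot,v_{k+1}^-]$. At the minimizer, the gradient of this sum in the outer variables is the gradient of the merged link. So $\overline{Dv}=\bar D\bar v$, which gives $\bar v=\bar K\bar a$. Hence $\overline{Wa}=\bar J\bar J^\top\bar a-2\bar K\bar a=\bar W\bar a$.
\end{IEEEproof}

\subsection{Conditioning in Every Order}

For $\nu\ge1$, call the scaling \emph{$\nu$-matched} if
\begin{equation}\label{matched}
T_kT_k^\top\preceq C_k\preceq\nu\,T_kT_k^\top\quad\text{for all }k .
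\end{equation}
The choice $T_k=C_k^{1/2}$ is $1$-matched for every chain. Let $\varphi=(1+\sqrt5)/2$.

\begin{theorem}\label{thm:main}
Consider any chain with a $\nu$-matched scaling, and eliminate the nodes of $W$ in any order.
\begin{enumerate}
\item Every Schur complement has norm at most $2$. Every pivot $\Delta$ satisfies $|\Delta^{-1}|\le\nu+1$, so $\kappa(\Delta)\le2(\nu+1)$.
\item If $\nu=1$, every pivot has its eigenvalues in $[-\varphi,-\frac23]\cup[\frac1\varphi,\frac43]$, and
\[
\kappa(\Delta)\le\varphi^2=\frac{3+\sqrt5}{2}.
\]
Equality holds if $E_{N+1}=0$ and $\Delta$ is the pivot of node $N$, eliminated last.
\item The principal submatrix of $W$ on any $m$ nodes has an inverse of norm at most $(\nu+1)^2m$. In particular,
\[
\kappa(W)\le2(\nu+1)^2N .
\]
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
Elimination preserves the matrices $C_j$ of the survivors, and so it preserves \eqref{matched}. By Lemma~\ref{lem:merge}, every Schur complement is the matrix \eqref{W} of a $\nu$-matched chain, and \eqref{norms} applies to it. For the pivots it is therefore enough to study a diagonal block $\Delta=\Delta(L',P')$ of $W$ itself.

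Let $L_j,P_j$ be defined by \eqref{LP} for the scaled links $D_j$. By \eqref{twofilter} and \eqref{matched},
\begin{equation}\label{scaled}
\nu^{-1}I\preceq L_j+P_j\preceq I\quad\text{for all }j .
\end{equation}

\emph{Step 1: comparison.} We claim that
\[
L_k\preceq L'\preceq(\nu+1)I,\qquad P_k\preceq P'\preceq(\nu+1)I .
\]
By symmetry it suffices to treat $L'$, and the case $k=1$ is immediate. For $k>1$, the lower bound follows from $L_{k-1}\preceq I$. For the upper bound, fix $x$ and choose $y$ with $L_k[x]=L_{k-1}[y]+D_k[y,x]$. Since $P_{k-1}[y]\le D_k[y,x]+P_k[x]$,
\[
|y|^2\le\nu(L_{k-1}+P_{k-1})[y]\le\nu(L_k+P_k)[x]\le\nu|x|^2 .
\]
Thus $L'[x]\le|y|^2+D_k[y,x]\le(\nu+1)|x|^2$. By monotonicity,
\begin{equation}\label{sandwich}
\Delta(L_k,P_k)\preceq\Delta\preceq\Delta\big((\nu+1)I,(\nu+1)I\big).
\end{equation}

\emph{Step 2: negative eigenvalues.} The right side of \eqref{sandwich} has the eigenvalues $-2/(\nu+2)$ and $2-2/(\nu+2)$, each $n$ times. So $\Delta$ has $n$ eigenvalues at most $-2/(\nu+2)\le-1/(\nu+1)$, and none above $2-2/(\nu+2)$.

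\emph{Step 3: positive eigenvalues.} Put $S=L_k+P_k$. The vectors $a=\big((I+L_k)x,(I+P_k)x\big)$ form a subspace of dimension $n$. Using $L_k^2\preceq L_k$ and $P_k^2\preceq P_k$, we get
\[
\Delta(L_k,P_k)[a]=(2S+S^2)[x],\quad |a|^2\le(2I+3S)[x].
\]
For $s\ge1/\nu$,
\[
\begin{aligned}
&(\nu+1)(2s+s^2)-(2+3s)\\
&\qquad=(\nu+1)s^2+(2\nu-1)s-2\ \ge\ \nu^{-2}.
\end{aligned}
\]
By \eqref{scaled} and \eqref{sandwich}, $\Delta[a]\ge|a|^2/(\nu+1)$ on the subspace. So $\Delta$ has $n$ eigenvalues at least $1/(\nu+1)$. Together with Step 2, this proves the first claim.

\emph{Step 4: exact matching.} If $\nu=1$, then $P_k=I-L_k$. Diagonalizing $L_k$ splits $\Delta(L_k,P_k)$ into blocks
\[
\begin{bmatrix}-\rho&1\\1&-\rho'\end{bmatrix},\quad
\rho=\frac{1-l}{1+l},\quad\rho'=\frac{l}{2-l},\quad 0\le l\le1 .
\]
Direct calculation gives $\rho+\rho'+3\rho\rho'=1$. The characteristic polynomial is therefore
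\[
\chi(\lambda)=\lambda^2+\lambda-1+\rho\rho'(1-3\lambda),\qquad0\le\rho\rho'\le\tfrac13 .
\]
Both $-\varphi$ and $1/\varphi$ are roots of $\lambda^2+\lambda-1$. Hence $\chi(-\varphi)\ge0$, $\chi(0)<0$ and $\chi(1/\varphi)\le0$. So one root of $\chi$ lies in $[-\varphi,0)$ and the other is at least $1/\varphi$. With \eqref{sandwich} and Step 2, this gives the stated intervals and $\kappa(\Delta)\le\varphi^2$. In the equality case the pivot is $\Delta(I,0)$, whose eigenvalues are $-\varphi$ and $1/\varphi$.

\emph{Step 5: the inverse.} The pivots of a principal submatrix $W'$ of $W$ are also pivots of $W$. So $W'$ is invertible, and the diagonal blocks of its inverse are inverses of pivots. Given two nodes $i\ne k$ of $W'$, eliminate all its other nodes. This leaves
\[
\begin{bmatrix}\Delta_i&B\\B^\top&\Delta_k\end{bmatrix},\qquad|B|\le1,
\]
by \eqref{norms}. The $(i,k)$ block of $W'^{-1}$ is $-\Delta_i^{-1}B\hat\Delta^{-1}$, where $\hat\Delta=\Delta_k-B^\top\Delta_i^{-1}B$. Both $\Delta_i$ and $\hat\Delta$ are pivots of $W$. Every block of $W'^{-1}$ thus has norm at most $(\nu+1)^2$, and the third claim follows.
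\end{IEEEproof}

The theorem assumes nothing about stability, observability or the sizes of $G_k,Q_k,U_k$. It also tolerates changes in the model. If $\theta^{-1}A\preceq A'\preceq\theta A$ and $T$ is $\nu$-matched for $A$, then $\theta^{-1/2}T$ is $\nu\theta^2$-matched for $A'$. So a scaling can be reused when the weights $Q_k$ and $U_k$ change by a bounded factor, as they may between the steps of a reweighting method.

No scaling improves the order of the bound on $\kappa(W)$.

\begin{theorem}\label{thm:sharpN}
Let $n=1$, $Q_k=G_k=1$, $U_N=1$ and $U_k=0$ for $k<N$. Then $\kappa(W)\ge N/4$ for every scaling $T$.
\end{theorem}

\begin{IEEEproof}
The links are $x_1^2$, $(x_k-x_{k-1})^2$ and $x_N^2$. Put $\omega=\sum_kT_k^2$. The vector $x_k=\min(k,N+1-k)$ has $A[x]\le N+1$ and $\sum_k x_k\ge N(N+1)/4$. By \eqref{identity} and the Cauchy-Schwarz inequality,
\[
|W^{-1}|\ge|\tilde A^{-1}|\ge\frac{\sum_kx_k^2/T_k^2}{N+1}\ge\frac{N^2(N+1)}{16\,\omega}.
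\]

Next, choose port values $\xi_k^\pm$ with $\xi_1^-=1$, $\xi_k^--\xi_{k-1}^+=1$ and $\xi_k^--\xi_k^+=(N+1)T_k^2/\omega$. Summing these gives $\xi_N^+=-1$. Put $v_k^\pm=\xi_k^\pm/T_k$ and $a=v+Dv$. Then $(Dv)_k^\pm=\mp T_k$, so $|a|^2\ge|Dv|^2=2\omega$. Also $(Wa)_k^\pm=\pm(v_k^--v_k^+)$, so $|Wa|^2=2(N+1)^2/\omega$. Hence $|W^{-1}|\ge\omega/(N+1)$.

The product of the two bounds gives $|W^{-1}|\ge N/4$. Finally, $|W|\ge1$ because $W$ has an entry equal to $1$.
\end{IEEEproof}

\subsection{Rounding Errors}

Since $W$ itself is well conditioned, we can pass from pivots to accuracy. Suppose that sums, products and inverses of blocks are computed with errors at most
\[
\eta(|X|+|Y|),\qquad\eta|X||Y|,\qquad\eta\,\kappa(X)|X^{-1}|,
\]
respectively. For well-conditioned inverses, standard floating-point routines achieve this with $\eta$ equal to the unit roundoff times a polynomial in $n$ \cite{Higham}. The elimination inverts each pivot and multiplies by the inverse.

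\begin{theorem}\label{thm:rounding}
Let the scaling be $\nu$-matched and let the schedule have $h$ rounds. Suppose that each nonzero block of $W$ is supplied with error at most $\eta$, and $\tilde r$ with error at most $\eta|\tilde r|$. There are $c_1,c_2>0$, depending only on $\nu$, such that if $hN^2\eta\le c_1$, the elimination does not break down and the computed $\hat y$ satisfies
\[
|\hat y-y|\le c_2\,hN^2\eta\,|\tilde r| .
\]
For the model \eqref{model}, the estimate $\hat x=T\hat y$ then satisfies
\[
\begin{aligned}
\sum_kC_k^{-1}[\hat x_k-x_k]\le{}&(c_2hN^2\eta)^2\\
&\times\Big(Q_1^{-1}[x_0]+\sum_kR_k^{-1}[z_k]\Big).
\end{aligned}
\]
\end{theorem}

\begin{IEEEproof}
All implied constants depend only on $\nu$. Let $W^s$ and $f^s$ be the computed matrix and right side before round $s$. Index the nodes eliminated in that round by $e$ and the survivors by $o$. Then $W^s_{ee}$ is block diagonal.

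Assume that through round $s$ all blocks have norm at most $3$ and all pivots have inverses of norm at most $\nu+2$. A round commits a bounded number of errors in each block row and column, so
\begin{equation}\label{round}
\begin{gathered}
W^{s+1}=W^s_{oo}-M^sW^s_{eo}+O(\eta),\\
M^s:=W^s_{oe}(W^s_{ee})^{-1}=O(1).
\end{gathered}
\end{equation}
Perturbing a Schur complement is the same as perturbing the corresponding entries of the original matrix. Thus $W^{s+1}$ is an exact Schur complement of $W+Z$, with $|Z|=O(h\eta)$. By the third claim of Theorem~\ref{thm:main}, it differs from the corresponding Schur complement of $W$ by $O(N^2|Z|)$. For small $c_1$, the first claim now gives the assumption for round $s+1$. By induction it holds in all rounds.

Let $\hat a$ be the computed solution and $\mu=|\hat a|+\max_s|f^s|$. Let $g^s=f^s-W^s\hat a$, with $\hat a$ restricted to the nodes present in round $s$. Back substitution gives $g^s_e=O(\eta\mu)$. The update of the right side gives $f^{s+1}=f^s_o-M^sf^s_e+O(\eta\mu)$. Combined with \eqref{round}, this yields
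\[
g^s_o=M^sg^s_e+g^{s+1}+O(\eta\mu).
\]
Hence $|g^s|=O(h\eta\mu)$ for all $s$. It follows that $|f^s|=O(|\hat a|+h\eta\mu)$, and so $\mu=O(|\hat a|)$ for small $c_1$. Therefore
\[
|W\hat a-J\tilde r|=O(h\eta|\hat a|+\eta|\tilde r|).
\]
Since $|W^{-1}|=O(N)$, we obtain first $|\hat a|=O(N|\tilde r|)$ and then $|\hat a-a|=O(hN^2\eta|\tilde r|)$. Forming $\hat y$ adds an error $O(N\eta|\tilde r|)$.

For the last claim, \eqref{matched} gives $C_k^{-1}[\hat x_k-x_k]\le|\hat y_k-y_k|^2$ and $|\tilde r_k|^2\le C_k[r_k]$. By \eqref{twofilter}, $C_k^{-1}\succeq U_k$ and $C_1^{-1}\succeq U_1+Q_1^{-1}$. So $C_k[r_k]\le R_k^{-1}[z_k]$, with $Q_1^{-1}[x_0]$ added when $k=1$.
\end{IEEEproof}

For fixed $n$ and $\nu$, the elimination thus needs $O(\log(N/\epsilon))$ bits for relative accuracy $\epsilon$ in this sense, however large $\kappa(A)$ is. The theorem does not cover the formation of $K_k$ and $\tilde r_k$, or the products $T_k\hat y_k$. These are independent tasks for each time point, and they may need higher precision.

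\section{Numerical Example}\label{sec:example}

Take $n=1$, $Q_k=1$, $U_k=0$ and $G_k=\gamma$, so that $C_k=\sigma_k(\gamma)$. For $N=3$ and $\gamma=120$ this is, up to signs, the example in \cite{ABBP}. There
\[
(C_1,C_2,C_3)=(1,\ 14401,\ 207374401),
\]
and $\kappa(A)\approx3\times10^{12}$. The last RTS pivot is $1/C_3\approx4.8\times10^{-9}$, while all M pivots equal $1$. The M pivots are nevertheless fragile. Lowering $A_{NN}$ by $1/C_N\le\gamma^{-2(N-1)}$ makes $A$ singular, and then one of them vanishes.

Now take $T_k=\sqrt{C_k}$. The merged link between survivors $k<j$ is $(x_j-\gamma^{j-k}x_k)^2/C_{j-k}$. Since $C_j=\gamma^{2(j-k)}C_k+C_{j-k}$, its block of $K$ is
\[
I-\frac{vv^\top}{2C_j},\qquad v=(-\gamma^{j-k}T_k,\ T_j)^\top .
\]
In any order, the pivot of node $k$ in $W$ is therefore
\[
\begin{bmatrix}0&1\\1&-\theta\end{bmatrix}.
\]
Here $\theta=C_{j-k}/C_j$ if $j$ is the next survivor on the right, and $\theta=1$ if there is none. The condition number is $\frac14(\theta+\sqrt{\theta^2+4})^2$.

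For $N=3$ and $\gamma=120$, the forward order gives approximately $1.00007$, $1.00000$ and $2.61803$. Theorem~\ref{thm:main} gives $\kappa(W)\le24$.

\section{Pipelined Scaling Algorithm and a Parallel Smoother}\label{sec:parallel}

It remains to find a matched scaling without ill-conditioned steps. A \emph{block operation} is a sum, product, inverse, Cholesky factorization or thin QR factorization of matrices with $O(n)$ rows and columns. The \emph{depth} of an algorithm is its longest sequence of dependent block operations. Arithmetic is exact in this section.

Suppose we know bounds $0<\lambda_-\le\lambda_+$ with $\lambda_-I\preceq A\preceq\lambda_+I$. Divide the system by $\lambda_+$, so that $A\preceq I$, and put
\[
\bar t=\lceil\log_2(\lambda_+/\lambda_-)\rceil,\qquad\tau_t=2^{-t}.
\]
The links $E_k+\frac12\tau_tI$ are positive definite and form a chain with matrix $A+\tau_tI$. We follow this chain from $t=0$ to $t=\bar t$.

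Merging is associative. By \cite{LF}, all prefixes of $N$ terms under an associative operation can be computed by a network with $O(N)$ gates and $O(\log N)$ levels. Use one such network for the forms $L_k$ and one for the forms $P_k$. Add a last level of gates for the sums \eqref{twofilter}.

Represent the form on each wire as $F^\top F$, with $F$ square. For a gate with input factors $F_1,F_2$, let $\Pi$ be the zero-one matrix that copies the variables of the gate to its two inputs, with the shared variable listed first. Take the thin QR factorization
\begin{equation}\label{gate}
\diag(F_1,F_2)\,\Pi=\Omega V .
\end{equation}
The output factor of a merging gate is the trailing diagonal block of $V$, with the shared variable deleted. In the last level it is $V$ itself.

These factors become ill conditioned as $t$ grows, so we form them only for $t=0$. After that, each wire carries only the matrix $\Gamma$ by which its factor changes, $F\mapsto\Gamma F$.

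\begin{algorithm}[Pipelined scaling]\label{alg:pipe}
Given a chain with $2^{-\bar t}I\preceq A\preceq I$, the following steps return the blocks $K_k$ for a scaling $T$, with each $T_k$ in product form.
\end{algorithm}
\begin{enumerate}
\item \texttt{Factor} each link as $E_k+\frac12I=F^\top F$, and store $\Theta=\frac12F^{-\top}F^{-1}$. Evaluate \eqref{gate} at each gate, and store $\Omega$. Let $T_k$ be the inverse of the output factor at node $k$, and form $K$ from the unshifted links.
\item \texttt{For} $t=1,\dots,\bar t$:
\begin{itemize}
\item At each link, factor $I-\frac12\Theta=\Gamma^\top\Gamma$, output $\Gamma$, and set $\Theta\gets\frac12\Gamma^{-\top}\Theta\Gamma^{-1}$.
\item At each gate with inputs $\Gamma',\Gamma''$, compute the thin QR factorization $\diag(\Gamma',\Gamma'')\Omega=\Omega'\Upsilon$, and set $\Omega\gets\Omega'$. Output the trailing block of $\Upsilon$, or all of $\Upsilon$ in the last level.
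\item With $\Gamma_k$ the output at node $k$, append the factor $\Gamma_k^{-1}$ to $T_k$ on the right. With $\hat\Gamma=\diag(\Gamma_1,\Gamma_1,\dots,\Gamma_N,\Gamma_N)$, update each block of $K$ by
\[
K\gets\hat\Gamma\big(I-K(I-\hat\Gamma^\top\hat\Gamma)\big)^{-1}K\hat\Gamma^\top .
\]
\end{itemize}
\end{enumerate}

\begin{theorem}\label{thm:pipe}
Algorithm~\ref{alg:pipe} returns a $2$-matched scaling and its matrix $K$. Follow it by SBT with the odd-even schedule, applying $T_k$ and $T_k^\top$ one factor at a time. This solves $Ax=r$ with $O(N(1+\bar t))$ block operations in depth $O(1+\log N+\bar t)$. Every block formed has norm bounded by an absolute constant, and every block inverted or factored has condition number at most $6$.
\end{theorem}

\begin{IEEEproof}
\emph{Step 1 of the algorithm.} Each form entering a gate at $t=0$ has eigenvalues in $[\frac12,\frac32]$. The lower bound comes from the shift on its outer ports. For the upper bound, set the interior variables to zero and use $A\preceq I$. Since $I\preceq\Pi^\top\Pi\preceq2I$, the matrix in \eqref{gate} has singular values in $[2^{-1/2},3^{1/2}]$. The initial $T_k$ satisfy $|T_k|\le1$, because $A+I\succeq I$. Hence $I\preceq I+D\preceq2I$.

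\emph{Links.} Suppose that $F^\top F=E_k+\frac12\tau_tI$ and $\Theta=\frac12\tau_tF^{-\top}F^{-1}$. Then $0\prec\Theta\preceq I$, so the singular values of $\Gamma$ lie in $[2^{-1/2},1]$. Moreover,
\[
(\Gamma F)^\top\Gamma F=F^\top F-\tfrac14\tau_tI=E_k+\tfrac12\tau_{t+1}I .
\]
The updated $\Theta$ has the required form for $\Gamma F$ and $\tau_{t+1}$.

\emph{Gates.} If \eqref{gate} holds before an update, then
\[
\diag(\Gamma'F_1,\Gamma''F_2)\,\Pi=\Omega'(\Upsilon V)
\]
is a QR factorization after it. The trailing block of $\Upsilon V$ is the product of the trailing blocks, so the output is the correct update.

Suppose the singular values of $\Gamma'$ and $\Gamma''$ lie in $[2^{-1/2},1]$. Then so do those of $\Upsilon$, since $\Omega$ has orthonormal columns. So do those of its trailing block, which is a block of $\Upsilon$ and whose inverse is a block of $\Upsilon^{-1}$. The same interval therefore holds at every level.

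\emph{The scaling.} After stage $t$, the matrix $T_kT_k^\top$ is the $k$th diagonal block of $(A+\tau_tI)^{-1}$. Since $A\preceq A+\tau_{\bar t}I\preceq2A$, the final scaling is $2$-matched.

A stage replaces $D$ by $\hat\Gamma^{-\top}D\hat\Gamma^{-1}$, and so replaces $K$ by $\hat\Gamma(\hat\Gamma^\top\hat\Gamma+D)^{-1}\hat\Gamma^\top$. Substituting $D=K^{-1}-I$ gives the stated update. As $|K(I-\hat\Gamma^\top\hat\Gamma)|\le\frac12$, the blocks inverted there have singular values in $[\frac12,\frac32]$. By Theorem~\ref{thm:main}, the SBT pivots have singular values in $[\frac13,2]$.

\emph{Cost.} Each stage uses $O(N)$ block operations. A gate at stage $t$ depends only on its inputs at stage $t$ and on its own $\Omega$ from stage $t-1$. A gate at level $\ell$ therefore completes stage $t$ at depth $O(\ell+t)$. SBT adds $O(N(1+\bar t))$ operations and depth $O(1+\log N+\bar t)$.
\end{IEEEproof}

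The pivot bound of \cite[Theorem 4.2]{ABBP} for the same class of matrices is $\lambda_+/\lambda_-$. Here that ratio affects only the cost, through its logarithm. For Kalman systems, M removes the extra work.

\begin{theorem}\label{thm:parallel}
Given $r$, the matrices $G_k,Q_k,U_k$ of an $\alpha$-bounded model, and a number $\bar\kappa\ge\kappa(A)$, the system $Ax=r$ can be solved with $O(N)$ block operations in depth
\[
O\big(\log N+\log(2\alpha\bar\kappa)\big).
\]
Every block formed has norm bounded in terms of $\alpha$ alone. Every block inverted or factored has condition number at most $\max\{6,\ 2\alpha^2+\alpha^4\}$.
\end{theorem}

\begin{IEEEproof}
By \eqref{links}, we can take $\lambda_+=\alpha+\alpha(1+\alpha)^2$. Since $|A|\ge1/\alpha$, we can take $\lambda_-=1/(\alpha\bar\kappa)$. Then $1\le\bar t=O(\log(2\alpha\bar\kappa))$.

Keep the nodes $\bar t,2\bar t,\dots$, and eliminate the others from right to left within each segment, treating all segments in parallel. Each of these pivots has $k-i=1$ in Theorem~\ref{thm:worst}, and $p\le1+\alpha^2$. Its eigenvalues thus lie in $[1/\alpha,\ 2\alpha+\alpha^3]$. The merged links have norm at most $\lambda_+$. This phase and its back substitution take $O(N)$ operations in depth $O(\bar t)$.

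If any nodes remain, they form a chain of length at most $N/\bar t$ whose spectrum lies in $[\lambda_-,\lambda_+]$. Theorem~\ref{thm:pipe} solves it with $O(N)$ operations.
\end{IEEEproof}

As in M, the bounds concern the matrix blocks, while the vectors may be as large as the solution requires. Both terms in the depth are needed, by a standard growth argument for computations with bounded coefficients (compare \cite{Morgenstern}).

\begin{theorem}\label{thm:lower}
Fix $A$ and $\beta\ge1$. Suppose that a network of depth $h$ computes the blocks of $A^{-1}r$ from $r_1,\dots,r_N$, for all $r$, using gates $(v,w)\mapsto Xv+Yw$ with $|X|,|Y|\le\beta$. Then
\[
h\ge\frac{\log|A^{-1}|}{\log(2\beta)} .
\]
If some block row of $A^{-1}$ has no zero block, then also $h\ge\log_2N$.
\end{theorem}

\begin{IEEEproof}
By induction on $\ell$, a gate at depth $\ell$ outputs $\sum_jX_jr_j$ with at most $2^\ell$ nonzero terms and $\sum_j|X_j|\le(2\beta)^\ell$. The first fact gives the bound $\log_2N$. The second bounds the block row sums of the symmetric matrix $A^{-1}$, and hence its norm, by $(2\beta)^h$.
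\end{IEEEproof}

The smoother of Theorem~\ref{thm:parallel} acts on $r$ as such a network, with $\beta$ depending only on $\alpha$. Also $|A^{-1}|\ge\kappa(A)/\lambda_+$. For fixed $\alpha$, its depth is therefore optimal in this class, up to a constant factor, whenever $\log\bar\kappa=O(1+\log\kappa(A))$ and $A^{-1}$ has a block row with no zero block.

\section{Conclusions}

In the original variables, M is the best elimination order in the worst case, and bounded pivot condition numbers can require a number of rounds proportional to $N$. In scattering variables matched to the posterior covariances, every order has pivots of condition number at most $(3+\sqrt5)/2$. The transformed system has condition number $O(N)$, which gives a rounding error bound for the elimination that does not involve $\kappa(A)$.

Given a bound on $\kappa(A)$, a matched scaling can be built from well-conditioned steps. For $\alpha$-bounded models this yields a smoother with a guarantee of the M type, linear work, and depth logarithmic in the horizon and in that bound. On the model of Theorem~\ref{thm:tradeoff} with $\gamma=1$, the depth falls from $\Omega(N)$ to $O(\log N)$. We have analyzed the construction of the scaling only in exact arithmetic, and its behavior under rounding remains open.

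\begin{thebibliography}{99}

\bibitem{ABBP} A. Y. Aravkin, B. M. Bell, J. V. Burke, and G. Pillonetto, ``Kalman smoothing and block tridiagonal systems: new connections and numerical stability results,'' arXiv:1303.5237, 2013.

\bibitem{ABBP2} A. Y. Aravkin, J. V. Burke, B. M. Bell, and G. Pillonetto, ``Algorithms for block tridiagonal systems: foundations and new results for generalized Kalman smoothing,'' Optimization Online, 2020.

\bibitem{BCM} T. Beck, Y. Canzani, and J. L. Marzuola, ``Quantitative bounds on impedance-to-impedance operators with applications to fast direct solvers for PDEs,'' arXiv:2103.14700, 2021.

\bibitem{Claeys} X. Claeys, ``Non-local variant of the optimised Schwarz method for arbitrary non-overlapping subdomain partitions,'' \emph{ESAIM Math. Model. Numer. Anal.}, vol. 55, 2021.

\bibitem{Fettweis} A. Fettweis, ``Wave digital filters: theory and practice,'' \emph{Proc. IEEE}, vol. 74, 1986.

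\bibitem{FP} D. Fraser and J. Potter, ``The optimum linear smoother as a combination of two optimum linear filters,'' \emph{IEEE Trans. Automat. Control}, vol. 14, 1969.

\bibitem{GT} S. Gargir and S. Toledo, ``Parallel-in-time Kalman smoothing using orthogonal transformations,'' in \emph{Proc. IPDPS}, 2025, arXiv:2502.11686.

\bibitem{GBM} A. Gillman, A. H. Barnett, and P.-G. Martinsson, ``A spectrally accurate direct solution technique for frequency-domain scattering problems with variable media,'' \emph{BIT}, vol. 55, 2015.

\bibitem{Higham} N. J. Higham, \emph{Accuracy and Stability of Numerical Algorithms}, 2nd ed. SIAM, 2002.

\bibitem{LF} R. E. Ladner and M. J. Fischer, ``Parallel prefix computation,'' \emph{J. ACM}, vol. 27, 1980.

\bibitem{Lions} P.-L. Lions, ``On the Schwarz alternating method III: a variant for nonoverlapping subdomains,'' in \emph{Third Int. Symp. on Domain Decomposition Methods}. SIAM, 1990.

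\bibitem{LKF} L. Ljung, T. Kailath, and B. Friedlander, ``Scattering theory and linear least squares estimation, Part I,'' \emph{Proc. IEEE}, vol. 64, 1976.

\bibitem{Mayne} D. Q. Mayne, ``A solution of the smoothing problem for linear dynamic systems,'' \emph{Automatica}, vol. 4, 1966.

\bibitem{Morgenstern} J. Morgenstern, ``Note on a lower bound of the linear complexity of the fast Fourier transform,'' \emph{J. ACM}, vol. 20, 1973.

\bibitem{MR} C. T. Mullis and R. A. Roberts, ``Synthesis of minimum roundoff noise fixed point digital filters,'' \emph{IEEE Trans. Circuits Syst.}, vol. 23, 1976.

\bibitem{Pan} V. Pan, ``Parametrization of Newton's iteration for computations with structured matrices and applications,'' \emph{Comput. Math. Appl.}, vol. 24, 1992.

\bibitem{RTS} H. E. Rauch, F. Tung, and C. T. Striebel, ``Maximum likelihood estimates of linear dynamic systems,'' \emph{AIAA J.}, vol. 3, 1965.

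\bibitem{SGF} S. S\"arkk\"a and \'A. F. Garc\'ia-Fern\'andez, ``Temporal parallelization of Bayesian smoothers,'' \emph{IEEE Trans. Automat. Control}, vol. 66, 2021.

\bibitem{SKJ} R. Schwan, D. Kuhn, and C. N. Jones, ``GPU-accelerated Cholesky factorization of block tridiagonal matrices,'' arXiv:2601.03754, 2026.

\bibitem{Tronarp} F. Tronarp, ``The two filter formula reconsidered: smoothing in partially observed Gauss--Markov models without information parametrization,'' arXiv:2502.21116, 2025.

\bibitem{Wright} S. J. Wright, ``Partitioned dynamic programming for optimal control,'' \emph{SIAM J. Optim.}, vol. 1, 1991.

\end{thebibliography}

\end{document}
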